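# BLACKWELL OPTIMAL POLICIES WITHOUT UNIFORM STABILITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** For Markovian decision processes with finitely many states and actions, Miller and Veinott [14] expand the discounted return in a Laurent series in the interest rate, and compare coefficients lexicographically to construct a policy that is optimal in the sense of Blackwell [1]. Their theory has been carried over to infinite state spaces in [3], [4], [7], [8] and [11]. These extensions, and all others known to us, impose a recurrence or ergodicity condition on *every* stationary policy. That excludes a single queue whose server may be turned off. It also excludes many networks of queues, where even a policy that never idles can be unstable [15]. For the average cost criterion such conditions were removed long ago [2], [16], [19]. Here we remove them from the Laurent series theory for a class of controllable systems.

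We assume that steps have exponential tails, that costs grow like a power of the distance from a fixed state, and that the system can be steered between any two states in expected time proportional to their distance. We show that optimality itself then forces the geometric recurrence which earlier work assumes (Theorem 1). If also any two recurrent classes of least average cost intersect, then the Laurent series of the relevant policies converge, and lexicographic comparison yields a stationary Blackwell optimal policy (Theorems 2 and 3). As in [3] and [8], how small the interest rate must be may depend on the competing policy and the initial state. Examples show that neither this dependence nor the intersection condition can be dropped.

For networks of queues in which jobs may be left waiting, the steering condition follows from stabilizability alone (Theorem 5). The intersection condition holds if every queue has outside arrivals, and it holds almost surely after an arbitrarily small random perturbation of the costs. It also holds when the cost in a multiclass network is the number of jobs present. Thus every open Markovian multiclass network with preemptive scheduling and load less than one at each station has a Blackwell optimal policy for that cost.

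**2. Preliminaries.** A system moves in a countable set $S$ at times $N=0,1,\cdots$. In state $s$ an action $a$ is taken from a finite set $A_s$, a cost $c(s,a)\ge0$ is paid, and the next state is $t$ with probability $p(t\mid s,a)$. Let $X_N$ and $a_N$ be the state and action at time $N$, and put $P_av(s)=\sum_t p(t\mid s,a)v(t)$. A *policy* may be randomized and may depend on the whole past. An element $f$ of $\prod_s A_s$ is identified with the *stationary policy* that always uses it. Its cost vector is $c(f)$ and its transition matrix is $P(f)$.

For an interest rate $\rho>0$ put $\beta=(1+\rho)^{-1}$ and

$$V_\rho(\pi)(s)=E_s^\pi\sum_{N=0}^\infty\beta^Nc(X_N,a_N),\qquad V_\rho=\inf_\pi V_\rho(\pi).$$

A policy attaining the infimum is *$\rho$-optimal*. Following [3] and [8], we call $\pi^*$ *Blackwell optimal* if for each $\pi$ and $s$ there is a $\rho(\pi,s)>0$ such that $V_\rho(\pi^*)(s)\le V_\rho(\pi)(s)$ for $0<\rho<\rho(\pi,s)$. For finite $S$ this agrees with the definition in [1] and [14].

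Let $d$ be a metric on $S$ whose balls are finite. Fix a state $o$ and put $\langle s\rangle=1+d(s,o)$. Throughout Sections 2 and 3 we assume that for some positive $K,\theta,\alpha$ and all $s,t,a$:

(I) $\sum_u p(u\mid s,a)e^{\theta d(s,u)}\le K$;

(II) some policy leads from $s$ to $t$ in expected time at most $Kd(s,t)$;

(III) $K^{-1}\langle s\rangle^\alpha-K\le c(s,a)\le K\langle s\rangle^\alpha$.

Among all positive recurrent classes of all stationary policies, call those of least average cost *cheapest*. The following condition is assumed only where stated.

(IV) Any two cheapest classes have a state in common.

The letter $C$ denotes constants that may change from line to line. Through Corollary 1 they depend only on $K,\theta,\alpha$. By (I), each moment of the step length is bounded uniformly over states and actions. Let $\ell=K/\theta$, which bounds the mean. Under any policy, $E_s\langle X_N\rangle^j$ is at most a constant times $(\langle s\rangle+N)^j$. Hence $V_\rho(\pi)$ has polynomial growth, and for every $v$ of polynomial growth we obtain by telescoping

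$$V_\rho(\pi)(s)-v(s)=\sum_{N=0}^\infty\beta^NE_s^\pi\big[c(X_N,a_N)+\beta P_{a_N}v(X_N)-v(X_N)\big].\tag{1}$$

We use three standard facts. The first is from Strauch [17], and the others are in [13], Chapters 11 and 14.

LEMMA 1. (a) *With nonnegative costs and finite action sets, the minimal expected total cost, discounted or not, satisfies the optimality equation and is the limit of the minimal $N$-period costs. It is attained by each stationary policy attaining the minimum in that equation.*

(b) *Let $P$ be a Markov matrix, $\tau$ a stopping time, and $u,v,w\ge0$. If $Pv\le v-u+w$ at the states occupied before $\tau$, then $E_s\sum_{N<\tau}u(X_N)\le v(s)+E_s\sum_{N<\tau}w(X_N)$.*

(c) *Suppose $W\ge1$, $\epsilon>0$, $B$ is finite, and $PW\le(1-\epsilon)W+b1_B$. Then $B$ is almost surely visited infinitely often. Each recurrent class is positive recurrent, and its invariant distribution $\mu$ satisfies $\mu W\le b/\epsilon$.*

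Put $g_\rho=(1-\beta)V_\rho(o)$ and $h_\rho=V_\rho-V_\rho(o)$. The optimality equation becomes

$$g_\rho+h_\rho(s)=\min_{a\in A_s}\,[c(s,a)+\beta P_ah_\rho(s)],\qquad h_\rho(o)=0.\tag{2}$$

Bounds on $h_\rho$ by travel costs go back to [19], and the growth of relative values in networks is studied in [12]. We need a bound on the *increments* of $h_\rho$, together with a matching lower bound on its size.

LEMMA 2. *There is a constant $C_1$ such that for $0<\rho\le1$,*

$$|h_\rho(s)-h_\rho(t)|\le C_1d(s,t)(\langle s\rangle+\langle t\rangle)^\alpha,\tag{3}$$

$$h_\rho\ge-C_1,\quad\text{and}\quad h_\rho(s)\ge C_1^{-1}\langle s\rangle^{\alpha+1}-C_1\ \text{ if }\rho\langle s\rangle\le1.\tag{4}$$

PROOF. Fix $t$, and let $T(s)$ be the minimal expected time to reach $t$ from $s$. By (II), $|T(s)-T(s')|\le Kd(s,s')$. By Lemma 1(a), some stationary $f$ attains $T$ and has $P(f)T=T-1$ off $t$. Since steps have mean length at most $\ell$, we have $d(s,t)\le\ell T(s)$.

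Let $\gamma=\min(\alpha,1)$. For $x\ge0$ and $x+\Delta\ge0$, the mean value theorem gives

$$(x+\Delta)^{\alpha+1}\le x^{\alpha+1}+(\alpha+1)x^\alpha\Delta+C(x^{\alpha-\gamma}|\Delta|^{1+\gamma}+|\Delta|^{1+\alpha}).$$

Applying this to the increment of $T$ and using (I), we find that off $t$,

$$P(f)T^{\alpha+1}\le T^{\alpha+1}-(\alpha+1)T^\alpha+C(T^{\alpha-\gamma}+1)\le T^{\alpha+1}-T^\alpha+C.$$

By Lemma 1(b), the expected sum of $T(X_N)^\alpha$ before $t$ is reached is at most $T(s)^{\alpha+1}+CT(s)$. Now $\langle X_N\rangle\le\langle t\rangle+\ell T(X_N)$. So by (III) the expected cost of the trip is at most $C[\langle t\rangle^\alpha T(s)+T(s)^{\alpha+1}]$. Costs are nonnegative, so this bounds $V_\rho(s)-V_\rho(t)$. Since $T(s)\le Kd(s,t)\le K(\langle s\rangle+\langle t\rangle)$, (3) follows.

Taking $s=o$ in (2) now gives $g_\rho\le C$. Choose $r_0$ so that $c(s,a)-g_\rho\ge\langle s\rangle^\alpha/(2K)$ when $\langle s\rangle>r_0$, and let $\tau$ be the first time that $\langle X_N\rangle\le r_0$. Under a stationary $\rho$-optimal policy,

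$$h_\rho(s)=E_s\Big[\sum_{N<\tau}\beta^N(c(X_N,a_N)-g_\rho)+\beta^\tau h_\rho(X_\tau)\Big],$$

where the last term is zero if $\tau=\infty$. The terms of the sum are nonnegative, and the last term is at least $-C$ by (3). Thus $h_\rho\ge-C$.

Suppose $2r_0<\langle s\rangle\le1/\rho$, and let $n=\lfloor\langle s\rangle/(4\ell)\rfloor$. With probability at least $\frac12$ the first $n$ steps have total length at most $\langle s\rangle/2$. In that event the sum has $n+1$ terms each at least $e^{-1/(4\ell)}(\langle s\rangle/2)^\alpha/(2K)$. This proves (4) for these $s$. Enlarging $C_1$ covers $\langle s\rangle\le2r_0$ and completes the proof.

Call $(g_0,h_0)$ a *regular solution* if it satisfies (2)–(4) with $\rho=0$ and $\beta=1$. By Lemma 2 and dominated convergence, each sequence $\rho\to0$ has a subsequence along which $(g_\rho,h_\rho)$ converges pointwise to a regular solution. Fix any regular solution $(g,h)=(g_0,h_0)$ and put

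$$\psi_0(s,a)=c(s,a)+P_ah(s)-h(s)-g\ge0.$$

Call $a$ *conserving* at $s$ if $\psi_0(s,a)=0$. Call a stationary policy conserving if all its actions are.

Let $U_\rho=(h_\rho+C_1)^{1/(\alpha+1)}$. The next theorem turns this function into one Lyapunov function for all conserving policies. It does the same for $\rho$-optimal policies on a large ball, although those policies may be unstable. The passage from a negative drift to a geometric one is Hajek's argument [6]. See [10] for related use of quadratic Lyapunov functions in networks.

THEOREM 1. *There are $\kappa,\eta_0,\rho_0\in(0,1)$ and a finite set $B$ such that the following hold whenever $0\le\rho\le\rho_0$, $\rho\langle s\rangle^2\le1$, and $0<\eta\le\eta_0$.*

(a) *$\kappa\langle s\rangle\le U_\rho(s)\le\langle s\rangle/\kappa$, and $P_ae^{\eta U_\rho}(s)\le Ke^{\eta U_\rho(s)}$ for every $a\in A_s$.*

(b) *If $a$ attains the minimum in* (2), *then*

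$$P_ae^{\eta U_\rho}(s)\le(1-\kappa\eta)e^{\eta U_\rho(s)}+C1_B(s).$$

PROOF. Write $U=U_\rho$. The lower bound on $U(s)$ is (4). The upper bound follows from (3) and holds at every state.

We claim that $|U(t)-U(s)|\le Ld(s,t)$ for all $t$, with $L$ a constant. For $x>0$ and $y\ge0$ we have $x^\alpha|y-x|\le|y^{\alpha+1}-x^{\alpha+1}|$. Hence $|U(t)-U(s)|\le|h_\rho(t)-h_\rho(s)|/U(s)^\alpha$, and (3) gives the claim when $\langle t\rangle\le2\langle s\rangle$. Otherwise $d(s,t)\ge\langle t\rangle/2$ while $|U(t)-U(s)|\le C\langle t\rangle$, so the claim holds again. Taking $\eta_0\le\theta/(2L)$, we obtain the rest of (a) from (I).

By (2) and (3), $g_\rho\le C$. Let $B$ be a ball about $o$ outside which $c(s,a)-g_\rho\ge\langle s\rangle^\alpha/(2K)$. For $s\in B$, (b) follows from (a). For $s\notin B$ and $\rho_0$ small, (2) gives

$$P_ah_\rho(s)-h_\rho(s)=\rho h_\rho(s)+(1+\rho)(g_\rho-c(s,a))\le\Big(C\rho^{1/2}-\frac1{2K}\Big)\langle s\rangle^\alpha\le-\frac{\langle s\rangle^\alpha}{4K}.$$

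By concavity of $x^{1/(\alpha+1)}$,

$$P_aU(s)-U(s)\le\frac{P_ah_\rho(s)-h_\rho(s)}{(\alpha+1)U(s)^\alpha}\le-\epsilon$$

for a constant $\epsilon>0$. The inequality $e^x\le1+x+x^2e^{|x|}$, the claim, and (I) now yield

$$P_ae^{\eta U}(s)\le(1-\eta\epsilon+C\eta^2)e^{\eta U(s)}.$$

Decreasing $\eta_0$ and $\kappa$ completes the proof.

A stable policy for a network need not have exponential stationary tails, even when its fluid model is stable [5]. A cheapest class always does.

COROLLARY 1. *The cheapest classes are exactly the recurrent classes of conserving policies. Their average cost is $g$, and their invariant distributions satisfy $\sum_s\mu(s)e^{\kappa\eta_0\langle s\rangle}\le C$.*

PROOF. By Theorem 1 and Lemma 1(c), a conserving policy has recurrent classes, and each is positive recurrent and satisfies the stated bound.

Now let $\mu$ be the invariant distribution of any positive recurrent class of any $f$, with $\mu c(f)<\infty$. In the stationary chain, $h(X_1)-h(X_0)$ is integrable by (3), (I) and (III). Its mean is zero, as one sees by replacing $h$ by the bounded function $\min(h,n)$ and using dominated convergence. Thus $\mu c(f)-g=\sum_s\mu(s)\psi_0(s,f(s))$. This is nonnegative, and it vanishes exactly when $f$ is conserving on the class. The result follows.

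From now on fix $0<\eta\le\kappa^2\eta_0/2$, and let constants depend on $\eta$ and on the model. Put $W=e^{\eta U_0}$ and $\|v\|=\sup_s|v(s)|/W(s)$. By Theorem 1(a),

$$e^{\eta\kappa\langle s\rangle}\le W(s)\le e^{\eta\langle s\rangle/\kappa},\qquad W(s)^2\le e^{\eta_0U_\rho(s)}\ \text{ if }\rho\le\rho_0,\ \rho\langle s\rangle^2\le1.\tag{5}$$

Theorem 1 with $\rho=0$ applies to both $W$ and $W^2$ at all states. So $P_aW^j\le KW^j$ for $j=1,2$ and every action. Moreover, under any policy that uses only conserving actions,

$$\sup_NE_sW(X_N)^j\le CW(s)^j,\qquad j=1,2.\tag{6}$$

LEMMA 3. *Assume* (IV). *Each conserving $f$ has a unique invariant distribution $\mu_f$. For each $u$ of finite norm there is a unique $v=H(f)u$ of finite norm with*

$$v-P(f)v=u-\mu_fu,\qquad\mu_fv=0.$$

*The supremum $M$ of the operator norms $\|H(f)\|$ over conserving $f$ is finite.*

PROOF. By Corollary 1, $f$ has just one recurrent class. A state $z$ in this class is accessible from every state, by Lemma 1(c). Choose a path of positive length and positive probability from each state of $B$ to $z$. The same paths serve for every policy that agrees with $f$ on their finitely many states. The set of conserving policies is compact in the product topology. Hence there are $n$ and $\epsilon>0$ such that each conserving $f$ has a state $z$ whose hitting time $\tau=\min\{N\ge1:X_N=z\}$ is at most $n$ with probability at least $\epsilon$, from every state of $B$.

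The expected number of visits to $B$ before $\tau$ is then at most $n/\epsilon$, from any state. By Lemma 1(b),

$$\kappa\eta\,E_s\sum_{N<\tau}W(X_N)\le W(s)+Cn/\epsilon.$$

Also $|\mu_fu|\le C\|u\|$ by Lemma 1(c). Thus $v^0(s)=E_s\sum_{N<\tau}(u(X_N)-\mu_fu)$ has norm at most $C\|u\|$. The cycle formula for $\mu_f$ gives $v^0(z)=0$, so $v^0-P(f)v^0=u-\mu_fu$. Take $v=v^0-\mu_fv^0$.

If $w=P(f)w$ has finite norm, then $w(X_N)$ is a martingale bounded in mean square, by (6). Stopping it at $\tau$ shows that $w$ is constant, which proves uniqueness.

THEOREM 2. *Assume* (IV). *If $f$ is conserving and $0<\rho<1/M$, then*

$$V_\rho(f)=(1+\rho)\sum_{n=-1}^\infty\rho^ny_n(f),\tag{7}$$

*with convergence in norm, where $y_{-1}(f)=\mu_fc(f)=g$ and $y_n(f)=(-1)^nH(f)^{n+1}c(f)$ for $n\ge0$. The corresponding expansion holds with any $u$ of finite norm in place of $c(f)$.*

PROOF. Write $y_n=y_n(f)$ and $P=P(f)$. By Lemma 3 the series converges, $(I-P)y_0=c(f)-y_{-1}$, and $(I-P)y_n=-y_{n-1}$ for $n\ge1$. So the right side $V$ of (7) satisfies $V=c(f)+\beta PV$. Iterating and using (6) gives $V=V_\rho(f)$. The argument for $u$ is the same.

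**3. Finding optimal policies.** We assume (IV) through Corollary 2. As in Veinott [18] and Dekker and Hordijk [3], the coefficients in (7) are minimized one after another.

LEMMA 4. *For each $s$ let $A'_s$ be a nonempty set of conserving actions. If $\|u\|<\infty$, there are a number $\gamma$ and a $v$ of finite norm such that $\gamma+v(s)=u(s)+\min_{a\in A'_s}P_av(s)$ for all $s$.*

PROOF. Fix a small $\rho>0$. For conserving $a$ and constant $b>0$ we have $P_a(W+b)\le(1+C/b)(W+b)$. Thus $v\mapsto u+\beta\min_{a\in A'}P_av$ is a contraction in the norm with weight $W+b$ when $b$ is large. Its fixed point is the expected discounted sum of $u$ under a conserving stationary policy. By Theorem 2 the fixed point has the form $\gamma_\rho/(1-\beta)+v_\rho$, where $\gamma_\rho$ and $\|v_\rho\|$ stay bounded as $\rho\to0$. Then $\gamma_\rho+v_\rho=u+\beta\min_{a\in A'}P_av_\rho$. Passing to a pointwise convergent subsequence completes the proof.

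Let $A_s^{-1}=A_s$, let $A_s^0$ be the set of conserving actions, and put $y_{-1}=g$ and $v_0=h$. For $n\ge1$, apply Lemma 4 to the sets $A_s^{n-1}$ with $u=-v_{n-1}$. Call the result $(\gamma_n,v_n)$, let $A_s^n$ be the set of minimizing actions, and put $y_{n-1}=v_{n-1}+\gamma_n$. Define

$$\psi_n(s,a)=P_ay_n(s)-y_n(s)-y_{n-1}(s),\qquad n\ge1.$$

For each $n\ge0$, the function $\psi_n(s,\cdot)$ is nonnegative on $A_s^{n-1}$, and its zeros there form $A_s^n$. These sets are finite, nonempty and decreasing, so $A_s^\infty=\bigcap_nA_s^n$ is nonempty. For $a\notin A_s^\infty$, the first nonzero term of $\psi_0(s,a),\psi_1(s,a),\cdots$ is positive.

Fix $f$ with $f(s)\in A_s^\infty$ for all $s$. Integrating $\psi_{n+1}(s,f(s))=0$ against $\mu_f$ gives $\mu_fy_n=0$ for $n\ge0$. Hence $y_n=y_n(f)$ by Lemma 3, and $|\psi_n(s,a)|\le C^{n+1}W(s)$ for all actions. By (7), for small $\rho$,

$$\Psi_\rho(s,a)\equiv c(s,a)+\beta P_aV_\rho(f)(s)-V_\rho(f)(s)=\sum_{n=0}^\infty\rho^n\psi_n(s,a).\tag{8}$$

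Let $r(\rho)$ be the least value of $\langle s\rangle$ for which $\Psi_\rho(s,a)<0$ for some $a$, or $\infty$ if there is none. Balls and action sets are finite, so $r(\rho)\to\infty$ as $\rho\to0$.

Fix $m\ge0$. For $a\in A_s^{m-1}$ and small $\rho$, (8) gives $\Psi_\rho(s,a)\ge-C\rho^{m+1}W(s)$, with $C$ depending on $m$. The left side is nonnegative unless $\langle s\rangle\ge r(\rho)$. So by (5),

$$\Psi_\rho(s,a)\ge-C\rho^{m+1}e^{-\eta\kappa r(\rho)}W(s)^2,\qquad a\in A_s^{m-1}.\tag{9}$$

An unstable policy need not satisfy (6), so (9) cannot simply be summed along it. The next lemma disposes of all such policies at once, by comparing $f$ with a $\rho$-optimal one.

LEMMA 5. *For each $s$ there is a $C(s)$ such that for small $\rho$,*

$$0\le V_\rho(f)(s)-V_\rho(s)\le C(s)\big[e^{-\eta\kappa r(\rho)}+\rho^{-2}e^{-\eta\kappa/\sqrt\rho}\,\big].\tag{10}$$

*Consequently $(g_\rho,h_\rho)\to(g,h)$ pointwise as $\rho\to0$, and the regular solution is unique.*

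PROOF. Let $f_\rho$ be stationary and $\rho$-optimal, and put $P=P(f_\rho)$ and $D=V_\rho(f)-V_\rho$. Then $D=-\Psi_\rho(\cdot,f_\rho)+\beta PD$. Let $G=\{t:\rho\langle t\rangle^2>1\}$, take $\rho$ so small that $s\notin G$, and let $\sigma$ be the hitting time of $G$. Since $D$ is bounded off $G$, iteration gives

$$D(s)=\sum_{N=0}^\infty\beta^NE_s\big[-\Psi_\rho(X_N,a_N)+\beta P(D1_G)(X_N);\ N<\sigma\big].$$

By (7), $D\le V_\rho(f)\le CW/\rho$. So (5) yields

$$P(D1_G)\le C\rho^{-1}e^{-\eta\kappa/\sqrt\rho}\,W^2.$$

The term $-\Psi_\rho$ is bounded by (9) with $m=0$. Finally, (5) and Theorem 1(b) give

$$E_s[W(X_N)^2;\,N<\sigma]\le E_s[e^{\eta_0U_\rho(X_N)};\,N<\sigma]\le e^{\eta_0\langle s\rangle/\kappa}+C$$

for all $N$. Summing over $N$ proves (10).

The right side of (10) tends to zero. By (7), $(1-\beta)V_\rho(f)(o)\to g$ and $V_\rho(f)-V_\rho(f)(o)\to h$. Hence $(g_\rho,h_\rho)\to(g,h)$. As $(g,h)$ was an arbitrary regular solution, the proof is complete.

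THEOREM 3. *Under* (I)–(IV) *there is a stationary Blackwell optimal policy. A policy is Blackwell optimal if and only if, from each initial state, almost surely $a_N\in A^\infty_{X_N}$ for all $N$. The discounted cost of such a policy has the expansion* (7), *and at each state its excess over $V_\rho$ tends to zero with $\rho$.*

PROOF. Fix $\pi$ and an initial state $s$. If $\pi$ almost surely uses only actions in the sets $A^\infty$, then $V_\rho(\pi)(s)=V_\rho(f)(s)$ for small $\rho$, by (1) and (8).

Otherwise let $m\ge0$ be least such that, with positive probability, $\pi$ uses an action outside $A^m$. Then $\pi$ almost surely uses only actions in $A^{m-1}$, and $\delta=E_s^\pi\psi_m(X_T,a_T)>0$ for some time $T$. We show that

$$\liminf_{\rho\to0}\rho^{-m}[V_\rho(\pi)(s)-V_\rho(f)(s)]\ge\delta.\tag{11}$$

Suppose $m=0$, and take $v=V_\rho$ in (1). Every term is nonnegative, so

$$V_\rho(\pi)(s)-V_\rho(s)\ge\beta^TE_s^\pi[c(X_T,a_T)+\beta P_{a_T}h_\rho(X_T)-h_\rho(X_T)-g_\rho].$$

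By Lemma 5 and (3), the nonnegative integrand tends to $\psi_0(X_T,a_T)$. Fatou's lemma and (10) give (11).

Suppose $m\ge1$, and take $v=V_\rho(f)$ in (1). Now $\pi$ uses only conserving actions, so (6) applies. By (8), the term with $N=T$ is $\rho^m\delta+O(\rho^{m+1})$. By (9), the other terms have sum at least $-C\rho^me^{-\eta\kappa r(\rho)}W(s)^2$. This again gives (11).

Thus for small $\rho$, $f$ ties with each policy of the first kind and is strictly better than each policy of the second. Together with Lemma 5, this proves the theorem.

In [14] a finite number of coefficients decides every comparison. We have no such bound here. There is, however, a finite procedure at every state where the first comparison produces no tie.

COROLLARY 2. *Suppose* (I)–(IV) *hold with known $K,\theta,\alpha$. If $s$ has only one conserving action, then the Blackwell optimal action at $s$ can be found by solving finitely many finite linear programs.*

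PROOF. For an integer $r\ge\langle s\rangle$, truncate each sum $P_ah$ to the states $u$ with $\langle u\rangle\le2r$. By (I) and (3), this changes $P_ah(t)$ by at most $C_2/r$ when $\langle t\rangle\le r$. Like $C_1$, the constant $C_2$ can be computed from $K,\theta,\alpha$.

Consider the following system in the unknowns $g$ and $h(u)$, $\langle u\rangle\le2r$. Require $h(o)=0$, (3) and (4) with $\rho=0$, and the truncated equation (2) to within $C_2/r$ at all $t$ with $\langle t\rangle\le r$. The solutions form a finite union of polyhedra containing the true pair. Discard $a\in A_s$ if its truncated $\psi_0(s,a)$ exceeds $C_2/r$ at every solution. Increase $r$ until only one action remains.

A conserving action is never discarded. If $a$ is never discarded, a subsequence of the witnessing solutions converges to a regular solution with $\psi_0(s,a)=0$. By Lemma 5, $a$ is then conserving. So the procedure stops with the correct action.

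For almost all costs, (IV) holds, there are no ties, and the Laurent series of a single policy describes the minimal cost to all orders.

THEOREM 4. *Assume* (I)–(III), *and suppose the number of pairs $(s,a)$ with $\langle s\rangle\le r$ is $e^{o(r)}$. Fix $\epsilon>0$, and add to the costs independent variables $\xi(s,a)$ uniform on $[0,\epsilon]$. Then almost surely* (IV) *holds, there is just one conserving policy $f$, this policy is Blackwell optimal, and*

$$V_\rho(f)(s)-V_\rho(s)=O(\rho^n)\quad\text{for every $s$ and $n$.}$$

PROOF. The perturbed models satisfy (I)–(III) with common constants. By Corollary 1, $g=\lim g_\rho$, so $g$ is measurable in $\xi$. It is also concave, being the least of the average costs of the positive recurrent classes. By Fubini's theorem, the event $\Omega$ that all its partial derivatives exist has probability one.

If $\mu$ is the invariant distribution of a cheapest class of a policy $f'$, then $\mu(s)1\{f'(s)=a\}$ is a supergradient of $g$ in $\xi(s,a)$. On $\Omega$ it equals the partial derivative. So on $\Omega$ all cheapest classes coincide, (IV) holds, and $h=\lim h_\rho$ is measurable.

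Fix $(s,a)$ and all the variables except $x=\xi(s,a)$. Let $J$ be the set of $x$ for which $\Omega$ occurs and some action other than $a$ is conserving at $s$. If $x<x'$ are in $J$, the regular solution for $x$ is also one for $x'$. By uniqueness, $\psi_0(s,a)$ is then larger by exactly $x'-x$. Since $\psi_0\ge0$, it follows that

$$\Pr\{\text{another action is conserving at $s$, and }\psi_0(s,a)\le\delta\}\le\delta/\epsilon.$$

With $\delta=0$ this shows that almost surely there is just one conserving policy $f$. It is Blackwell optimal by Theorem 3. Now take $\delta=e^{-\zeta\langle s\rangle}$ for $\zeta=1,\frac12,\frac13,\cdots$. By the Borel–Cantelli lemma, almost surely for each such $\zeta$ there is a $\delta_\zeta>0$ with

$$\psi_0(s,a)\ge\delta_\zeta e^{-\zeta\langle s\rangle}\quad\text{whenever }a\ne f(s).$$

Neither $\Psi_\rho$ nor $\psi_0$ depends on $\eta$. Using (5) and (8) with an admissible $\eta\le\kappa\zeta$, we get $|\Psi_\rho-\psi_0|\le C_\zeta\rho e^{\zeta\langle s\rangle}$ for small $\rho$. Also $\Psi_\rho(s,f(s))=0$. Hence $\Psi_\rho(s,a)<0$ implies $e^{2\zeta\langle s\rangle}\ge\delta_\zeta/(C_\zeta\rho)$. As $\zeta$ is arbitrarily small, $r(\rho)/\log(1/\rho)\to\infty$. Applying (10) with the original $\eta$ completes the proof.

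**4. Networks of queues.** A *network* has state space $\{0,1,\cdots\}^k$ and finitely many actions. Action $a$ has a nonnegative threshold vector $u_a$ and is available at $s$ exactly when $s\ge u_a$. Some action has $u_a=0$. Taking $a$ adds to the state a random integer vector, at least $-u_a$, whose law $q_a$ does not depend on $s$ and has an exponential moment. We use $d(s,t)=\sum_i|s_i-t_i|$ and $o=0$. Let $e_i$ be the $i$th unit vector and $e_0=0$.

We assume that each queue can become nonempty with positive probability, starting from $0$. The network is *stabilizable* if from each state some policy empties it in finite expected time.

The main example is the uniformized *multiclass network*. An action is a set of nonempty classes to be served. It is chosen from a family that contains all singletons and is closed under taking subsets. In each period at most one event occurs. A job arrives in class $i$ with probability $\lambda_i$. If $i$ is served, a job moves from class $i$ to class $j$ with probability $\mu_iR_{ij}$, where $j=0$ means departure and $\sum_{j\ge0}R_{ij}=1$. We assume $\mu_i>0$ and $\sum_i(\lambda_i+\mu_i)\le1$. We also assume that $R=(R_{ij})_{i,j\ge1}$ satisfies $R^n\to0$ and that $\nu=\lambda(I-R)^{-1}$ is positive.

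Suppose some random choice from the family serves each class $i$ with probability greater than $\nu_i/\mu_i$. For single-server stations this says that every load is less than one. Making this choice independently in each period, and omitting empty classes, gives a positive recurrent Jackson network [9]. So the network is then stabilizable.

THEOREM 5. *Every stabilizable network satisfies* (I) *and* (II). *Hence Theorem 1, Corollary 1 and Theorem 4 apply to it for all costs satisfying* (III). *For such costs,* (IV) *also holds, and so a stationary Blackwell optimal policy exists, in each of the following cases.*

(a) *$q_a(e_i)>0$ for all $a$ and all $i\ge1$.*

(b) *The network is a multiclass network and $c(s,a)=\sum_ic_is_i$, where $c_i>0$ and $c_i\ge\sum_{j\ge1}R_{ij}c_j$ for all $i$.*

PROOF. Condition (I) is part of the definition. For (II), observe that any policy can be run with a fixed stock $s$ of jobs set aside, since extra jobs make no action unavailable. A policy leading from $e_i$ to $0$ therefore leads from $s+e_i$ to $s$ in the same expected time. In particular, the network can be emptied from $s$ in expected time at most $Cd(s,0)$.

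To go from $0$ to $e_i$, try to follow a fixed path of positive probability to some $t\ge e_i$. At the first deviation, empty the network and start again. Each attempt has finite expected length. On reaching $t$, remove the jobs $t-e_i$ one by one. Setting a stock aside, we can thus also go from any $s$ to $s+e_i$ in bounded expected time. Changing one coordinate at a time gives (II).

In case (a), a recurrent class containing $s$ contains every $t\ge s$. Any two such sets intersect.

In case (b), for $s_i\ge1$ put

$$Q_iv(s)=\sum_{j\ge0}R_{ij}v(s-e_i+e_j),\qquad\Delta_iv=v-Q_iv.$$

Regard $c$ as a function of the state. Then $\Delta_ic$ is the constant $c_i-\sum_{j\ge1}R_{ij}c_j\ge0$.

Suppose $\Delta_iv\ge0$, and let $v'=c+\beta\min_aP_av$. Let $a$ attain this minimum at $s$, and let $a'=a\setminus\{i\}$. The action $a'$ is available at each $s-e_i+e_j$, and $P_{a'}$ commutes with $Q_i$. Also $P_av(s)\ge P_{a'}v(s)-\mu_i\Delta_iv(s)$. Therefore

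$$\Delta_iv'(s)\ge\Delta_ic+\beta[P_{a'}\Delta_iv(s)-\mu_i\Delta_iv(s)]\ge0,$$

because under $a'$ the state stays put with probability at least $\mu_i$. Starting from $v=0$ and using Lemma 1(a), we obtain $\Delta_iV_\rho\ge0$. Take $h$ to be a subsequential limit of the $h_\rho$. Then $\Delta_ih\ge0$.

Suppose the empty action is conserving at a state $s$ with $s_i\ge1$. Then $0\le\psi_0(s,\{i\})=-\mu_i\Delta_ih(s)$, so $\Delta_ih(s)=0$. Writing $\phi=\psi_0(\cdot,\emptyset)\ge0$, we get

$$-Q_i\phi(s)=\Delta_i\phi(s)=\Delta_ic+P_\emptyset\Delta_ih(s).$$

The left side is nonpositive and both terms on the right are nonnegative. So $\Delta_ic=0$, and the empty action is conserving at $s-e_i+e_j$ whenever $R_{ij}>0$. Repeating the argument shows that $\Delta_jc=0$ for every class $j$ accessible from $i$. Hence $c_i=\sum_j(R^n)_{ij}c_j\to0$, a contradiction.

A conserving policy therefore serves some class at every $s\ne0$. With positive probability the served job then advances along a shortest route to the exit. So $0$ is accessible from every state. By Corollary 1 every cheapest class contains $0$, which completes the proof.

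Two examples mark the limits of Theorem 3. Both use a single queue with arrival probability $\lambda>0$ and service probability $\mu>\lambda$, whose server may idle.

EXAMPLE 1. *Condition* (IV) *cannot be dropped.* Add a switch with positions 1 and 2, which may be thrown in any period and does not affect the queue. The cost with $s$ jobs present is $1+s$. Throwing the switch from 1 to 2 earns a rebate of $s/(s+1)$, and throwing it back costs 2. Conditions (I)–(III) hold.

Start with no jobs in position 1, and let $J_\rho$ be the cost of always serving and never switching. Always serving minimizes the expected queue length at each time. Every rebate after the first is preceded by a larger fee. So any policy $\pi$ costs at least $J_\rho-b$, where $b<1$ is its expected first rebate. The policy that always serves, and switches once when the queue first reaches $n$, costs $J_\rho-n/(n+1)+o(1)$. For large $n$ it is better than $\pi$ at all small $\rho$. Thus no policy is Blackwell optimal.

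EXAMPLE 2. *The threshold $\rho(\pi,s)$ cannot be made independent of $\pi$.* Let the cost be $s$ when idle and $2s$ when serving, so that Theorem 5(a) applies. Fix $\rho$. The cost $J$ of always idling is $s/(1-\beta)$ plus a constant, and (1) with $v=J$ gives $0\le J-V_\rho\le\mu/(1-\beta)^2$. So $V_\rho$ has bounded increments, and serving fails to attain the minimum in (2) for all large $s$.

Under any policy that is $\rho$-optimal from a given state, the queue therefore grows linearly with positive probability. The cost of that policy at interest rate $\rho'\to0$ is of order $(\rho')^{-2}$, while $V_{\rho'}$ is of order $(\rho')^{-1}$. Hence no policy is $\rho$-optimal for all small $\rho$. In this example every $\rho$-optimal policy is unstable, yet the Blackwell optimal policy is geometrically recurrent.

We do not know whether a stabilizable multiclass network has a Blackwell optimal policy for *every* positive linear holding cost when neither (a) nor (b) of Theorem 5 holds.
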